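# Weighted BranchHull: Bilinear Inversion with Known Signs Needs No Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of two vectors in $\mathbb R^L$ with known signs from their entrywise product, when they lie in known subspaces of dimensions $K$ and $N$. Existing efficient guarantees with about $K+N$ measurements assume Gaussian or incoherent subspaces. We show that *any* two subspaces in general position will do, provided the entries of one vector are first shuffled by a known random permutation. If $L\gtrsim (K+N)\log^7(\kappa L)$, where $\kappa$ bounds the peak-to-median ratio of the signals, then with high probability a weighted version of the convex program BranchHull recovers both vectors exactly, up to scaling. The weights come from $O(\log \kappa L)$ linear programs. The same procedure is stable under small multiplicative noise. In this setting, unweighted BranchHull and nuclear norm minimization can need on the order of $KN$ measurements.

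## 1 Introduction

Self-calibration, blind demodulation and blind deconvolution all ask for two vectors $w=Bh$ and $x=Cm$ given their entrywise product. Here $B\in\mathbb R^{L\times K}$ and $C\in\mathbb R^{L\times N}$ are known. Up to the scaling $(ch,m/c)$ there are $K+N-1$ unknowns, and one would like an efficient method that uses about that many measurements.

Such methods exist when the problem is well spread. Nuclear norm minimization [Ahmed et al. (2014)] and nonconvex methods [Li et al. (2019); Chen et al. (2020)] succeed when one matrix is Gaussian and the other is Gaussian or incoherent. Incoherence means that no row has much more than average leverage and that the signal has no large peaks. The sample complexity grows polynomially in both quantities. Coherence factors remain in recent work [arXiv:2612.49735], including work on deterministic subspaces with random modulation [Hameed and Ahmed (2026)].

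When the signs are known, Aghasi et al. (2017) introduced BranchHull, which replaces each branch of a hyperbola $w_\ell x_\ell=y_\ell$ by its convex hull. They proved exact recovery from about $2(K+N)$ measurements for Gaussian $B$ and $C$, and proposed structured subspaces as a next step. Their extension to sparse vectors is also Gaussian [Aghasi et al. (2019)].

The feasible set of BranchHull has an invariance that these results do not use. Multiply the rows of $B$ and $C$ by positive numbers, and each $y_\ell$ by the corresponding product. The feasible set is unchanged, although the coherence can change drastically. This suggests a question: *once the signs are known, is incoherence needed at all?*

Something must make the two subspaces unrelated. If $B=C$ and the signals are positive, then $w$ and $x$ can be exchanged. We assume only that the rows are paired by a uniformly random permutation $\pi$:

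$$
\begin{aligned}
&\text{Let:} && w^\natural=Bh^\natural,\quad x^\natural=Cm^\natural,\quad s=\operatorname{sign}(w^\natural),\\
& && y_\ell=w^\natural_\ell\,x^\natural_{\pi(\ell)}(1+\xi_\ell)\\
&\text{Given:} && y,\ s,\ B,\ C,\ \pi\\
&\text{Find:} && h^\natural,\ m^\natural\ \text{up to scaling.}
\end{aligned}\tag{1}
$$

The matrices, the signals and the noise $\xi\in(-1,1)^L$ are fixed before $\pi$ is drawn.

We show that in this model the coherence of the subspaces plays no role, and the peaks of the signals cost only logarithmic factors. The idea is as follows. The signs let us take both signals positive. Then $y_\ell$ is $w^\natural_\ell$ times a random positive number, so each of its quantiles is linear in $h^\natural$. Quantile regression therefore locates the peaks of $w^\natural$. We scale those rows down and repeat. Once both signals are flattened, the same regressions become accurate enough to supply an objective for which BranchHull is exact.

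### 1.1 Problem Formulation

Let $b_i^\intercal$ and $c_j^\intercal$ be the rows of $B$ and $C$. For $\lambda,\mu\in\mathbb R^L_{\ge0}$, weighted BranchHull is the convex program

$$
\begin{aligned}
\underset{h,\,m}{\text{minimize}}\quad&\sum_{\ell=1}^L\Big(\lambda_\ell|b_\ell^\intercal h|+\mu_\ell|c_{\pi(\ell)}^\intercal m|\Big)\\
\text{subject to}\quad&\operatorname{sign}(y_\ell)\,b_\ell^\intercal h\cdot c_{\pi(\ell)}^\intercal m\ge|y_\ell|,\qquad s_\ell\, b_\ell^\intercal h\ge0,\qquad \ell=1,\dots,L.
\end{aligned}\tag{WBH}
$$

The constraints are those of BranchHull, whose objective is $\|h\|_2^2+\|m\|_2^2$.

Fix $\beta\in(0,1]$ and $\kappa\ge3$. An entry of a vector is *large* if its magnitude is at least $1/\kappa$ times the largest magnitude. A vector in $\mathbb R^L$ is *$(\beta,\kappa)$-spread* if it has no zero entries and at least $\beta L$ large ones. For $\beta=1/2$, any bound on the peak-to-median ratio serves as $\kappa$.

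The data determine the signs of $x^\natural$. After changing the signs of rows, we assume from now on that $w^\natural$, $x^\natural$ and $y$ are positive.

Given positive weights $\omega$ on a spanning set $I$ of rows, the *leverage* of row $i\in I$ is

$$\operatorname{lev}_i(\omega)=\omega_i^2\,b_i^\intercal\Big(\sum_{k\in I}\omega_k^2b_kb_k^\intercal\Big)^{-1}b_i .$$

To *trim $\omega$ at level $a$* is to halve the weight of a row whose leverage exceeds $a$, repeatedly, until there is no such row.

We use the loss $\rho(t)=\max(t,0)-pt$ and the parameters

$$\Lambda=\log(\kappa L),\quad p=\frac\beta8,\quad\gamma=\frac{\beta}{10^4},\quad\theta=\frac{\gamma p^2}{240\Lambda^2},\quad\alpha=\gamma\Big(\frac{\theta}{200\Lambda}\Big)^2,\quad r=\Big\lfloor\frac{\gamma L}{20\Lambda}\Big\rfloor .$$

**Algorithm 1.** The input includes a tolerance $\epsilon\in[L^{-10},\theta\Lambda]$. List the measurements, as pairs $(i,j)$ with $j=\pi(i)$, in uniformly random order. Start with row sets $I=J=[L]$, weights $\omega=\omega'=\mathbf 1$, divisors $g=g'=\mathbf 1$ and width $D=\Lambda$. Primed quantities belong to $C$. Round $t=1,2,\dots$ has five steps.

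1. Trim $\omega$ on the rows $I$ of $B$, and $\omega'$ on the rows $J$ of $C$, at level $\alpha$.
2. Let the batch $\mathcal P$ be the next $r$ pairs, and put $W=4D/p$. Let $\hat h$ solve the linear program
$$\underset{h}{\text{minimize}}\quad\sum_{(i,j)\in\mathcal P}\omega_i\sum_{k=1}^L\rho\Big(e^{-kW/L}\,\frac{y_i}{g'_j}-b_i^\intercal h\Big).\tag{2}$$
Obtain $\hat m$ in the same way, with $\omega'_j,g_i,c_j$ in place of $\omega_i,g'_j,b_i$.
3. Let $\hat z$ be $(\omega_i|b_i^\intercal\hat h|)_{i\in I}$, rescaled to have sum $L$. Define $\hat z'$ likewise. Then remove the rows of the batch from $I$ and $J$.
4. Skip this step if $t<2\Lambda+1$. Otherwise, stop if $\theta D<2\epsilon$. If not stopping, set $g=\max(\hat z,\frac18)/\omega$ and $g'=\max(\hat z',\frac18)/\omega'$, and halve $D$.
5. Replace $\omega$ by $\omega/(1+\hat z)$ and $\omega'$ by $\omega'/(1+\hat z')$.

The output is $\hat h$, $\hat m$ and the weights $\lambda_i=\omega_i\hat z'_{\pi(i)}$, $\mu_i=\omega'_{\pi(i)}\hat z_i$ for $i\in I$. The other entries of $\lambda$ and $\mu$ are zero.

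### 1.2 Main Results

We say that $B$ *contains $d$ bases* if it has $d$ disjoint sets of rows, each a basis of $\mathbb R^K$, and similarly for $C$. This is our only assumption on the matrices. It involves no norms or condition numbers.

**Theorem 1 (Noiseless Case).** *For each $\beta\in(0,1]$ there is a constant $C_0$ with the following property. Let $B$ and $C$ be any matrices that each contain $d\ge C_0\log^7(\kappa L)$ bases. Let $w^\natural$ and $x^\natural$ be $(\beta,\kappa)$-spread, and let $\xi=0$. With probability at least $1-L^{-10}$, Algorithm 1 with $\epsilon=L^{-10}$ returns weights for which (WBH) has a unique minimizer, equal to $(ch^\natural,m^\natural/c)$ for some $c>0$.*

*On this event the algorithm solves at most $40\log(\kappa L)$ linear programs. For rational $B$ and $C$, the number of further operations on real numbers is polynomial in $L$ and their bit length.*

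Suppose the matrices are in general position, meaning that any $K$ rows of $B$ and any $N$ rows of $C$ are independent. The hypothesis then reads

$$L\gtrsim(K+N)\log^7(\kappa L),$$

which is the parameter count up to the logarithmic factor. This covers polynomials and trigonometric polynomials sampled at arbitrary distinct nodes, however clustered. The same bound holds for coarse Haar wavelet spaces, whose $K$ equal blocks give $L/K$ bases.

No physical shuffle is needed if the rows of $C$ are exchangeable and independent of $B$, because relabeling them at random produces model (1). The theorem thus also applies to i.i.d. rows from arbitrary densities, with no moment assumptions.

The estimates computed along the way tolerate noise, with an error linear in the noise level.

**Theorem 2 (Noisy Case).** *Let the matrices and signals be as in Theorem 1. There is a constant $C_1$, depending only on $\beta$, such that the following holds whenever $\|\xi\|_\infty\le\epsilon$ and $L^{-10}\le\epsilon\le1/(C_1\log\kappa L)$. With probability at least $1-L^{-10}$, there is a $q>0$ such that the output of Algorithm 1 satisfies*

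$$\big|b_i^\intercal\hat h/q-w_i^\natural\big|\le C_1\epsilon\,|w_i^\natural|$$

*for at least 99% of the large entries of $w^\natural$. The same holds for $\hat m$ and $x^\natural$, with a scale $q'$ of its own.*

### 1.3 Discussion

The closest sampling model is inductive matrix completion, in which random entries of $BXC^\intercal$ are observed for a low-rank $X$. The near-linear exact recovery guarantees there assume incoherence of $B$, $C$ and the target [Xu et al. (2013); Zhang et al. (2018)]. When all rows of $B$ and $C$ are standard basis vectors, (1) is rank-one matrix completion, which propagation along a graph solves without incoherence; see Cosse and Demanet (2021). For general matrices we know of no earlier efficient guarantee that is free of coherence and improves on the $KN$ measurements needed for linearization.

The assumption on the signals is mild. If $L\|w\|_\infty^2\le\mu_0\|w\|_2^2$, then at least $L/(2\mu_0)$ entries are within a factor $\sqrt{2\mu_0}$ of the peak. So incoherent signals without zeros are spread. A spread signal may, however, carry almost all of its energy in one entry.

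Several ingredients are borrowed.

- Trimming is a discrete form of the leverage reweighting of Cohen et al. (2015).
- Diakonikolas et al. (2021) rescale rows before $\ell_1$ regression to avoid distributional assumptions.
- Program (2) is a smoothed quantile regression [Koenker and Bassett (1978)].
- Lemma 4 follows the $\ell_1$ sampling argument of Talagrand (1990) and Cohen and Peng (2015).
- Building a linear objective from an estimate is the idea of PhaseMax [Bahmani and Romberg (2017); Goldstein and Studer (2018)].
- The tangent inequality in our last step is from Aghasi et al. (2017).

The new step is the iteration that flattens two unknown signals while keeping all leverages small.

We have not optimized the constants or the exponent 7, and we report no experiments. For Gaussian matrices the bound of Aghasi et al. (2017) is smaller. We do not know whether the dependence on $\kappa$, or the knowledge of the signs, can be removed.

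### 1.4 Organization of the paper

Section 1.5 fixes notation. Sections 2.1 and 2.2 prove Theorems 1 and 2. Section 3 gives an instance covered by Theorem 1 on which the unweighted convex programs need on the order of $KN$ measurements.

### 1.5 Notation

We write $[L]=\{1,\dots,L\}$. Products, quotients, maxima and inequalities of vectors are entrywise. After step 1 of a round, let $n=|I|=|J|$ and

$$U=\{(\omega_ib_i^\intercal h)_{i\in I}:h\in\mathbb R^K\},\qquad A=\frac1L\sum_{i\in I}\omega_iw_i^\natural,\qquad z=\Big(\frac{\omega_iw_i^\natural}{A}\Big)_{i\in I}.$$

Thus $z\in U$ and $\|z\|_1=L$. Define $U',A',z'$ in the same way for $C$. The leverages are the diagonal entries of the orthogonal projector onto $U$, so they sum to $K$.

## 2 Technical Proofs

We have $L\ge d\max(K,N)$, $d\ge C_0\Lambda^7$ and $1/\alpha=O_\beta(\Lambda^6)$. Taking $C_0$ large, we may therefore assume

$$r\ge\frac{\gamma L}{40\Lambda},\qquad L\ge\frac4\theta,\qquad d\alpha\ge\frac{80\Lambda}{\gamma},\tag{3}$$

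and that $L$ and $r/\Lambda$ exceed any given constant depending on $\beta$.

The width $D$ is halved at most $10\log_2L$ times. Hence there are at most $20\Lambda$ rounds, and they use at most $\gamma L$ measurements.

The first and second coordinates of the random list are independent uniform permutations. The state at the start of a round depends only on the pairs already used. Given those pairs, the rest of the list consists of independent uniform orderings of $I$ and $J$.

### 2.1 Proof of Theorem 1

We first show that trimming changes few weights and terminates.

**Lemma 1.** *Trim $\omega$ at level $a$ on a spanning set of rows of $B$.*

1. *At most $4K/a$ distinct weights change.*
2. *If initially $\omega\ge\omega^*>0$, and $\omega^*$ has leverages at most $a/4$, then $\omega\ge\omega^*$ throughout. In particular, trimming terminates.*
3. *Suppose $I=[L]$, $\omega=\mathbf 1$, and $B$ contains $d\ge4/a$ bases $B_1,\dots,B_d$. Then there are at most $\frac3a\log\big(\det(B^\intercal B)/\min_k(\det B_k)^2\big)$ halvings.*

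*Proof.* Just after its weight is halved, a row has leverage above $a/4$. Lowering other weights only increases that leverage. Since the leverages sum to $K$, part 1 follows.

If $\omega\ge\omega^*$, then $\operatorname{lev}_i(\omega)\le(\omega_i/\omega_i^*)^2a/4$. So $\omega_i$ is halved only when $\omega_i>2\omega_i^*$, which gives part 2.

A halving multiplies $\det\sum_k\omega_k^2b_kb_k^\intercal$ by $1-\frac34\operatorname{lev}_i\le e^{-3a/4}$. After $M$ halvings, some basis has received at most $M/d$ of them, so the determinant is at least $4^{-M/d}\min_k(\det B_k)^2$. Part 3 follows because $3a/4-(\log4)/d\ge a/3$. ∎

The next lemma is a matrix Bernstein inequality for permutations.

**Lemma 2.** *Let $X_{ij}$, $i,j\in[n]$, be positive semidefinite matrices of size at most $L$. Suppose $\|X_{ij}\|\le R$ and $M:=\frac1n\sum_{i,j}X_{ij}\preceq \mathrm{Id}$. For a uniform permutation $\sigma$ and $0<t\le1$,*

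$$\mathbb P\Big(\Big\|\sum_iX_{i\sigma(i)}-M\Big\|\ge t\Big)\le2Le^{-t^2/(18R)}.$$

*Proof.* Corollary 10.3 of Mackey et al. (2014) states the following. If Hermitian $k\times k$ matrices $Y_{ij}$ sum to zero and have norm at most $R$, then

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_{i\sigma(i)}\Big)\ge t\Big)\le k\exp\Big(\frac{-t^2}{12v+4\sqrt2Rt}\Big),\qquad v=\frac1n\Big\|\sum_{i,j}Y_{ij}^2\Big\|.$$

Apply this to $Y_{ij}=\pm(X_{ij}-M/n)$. We have $v\le R$, because $\sum Y_{ij}^2\preceq\sum X_{ij}^2\preceq RnM$. ∎

**Lemma 3.** *Suppose $\omega$ has leverages at most $a\le\alpha$ on $I$. Remove a uniformly random subset of a given size $k\le|I|/4$. With probability at least $1-L^{-13}$, every subset of $I$ containing the remaining rows spans and has leverages at most $2a$.*

*Proof.* Change basis so that the matrices $X_i=\omega_i^2b_ib_i^\intercal$ sum to the identity. Apply Lemma 2 to $X_{ij}=X_i1_{j\le k}$, with $R=a$ and $t=1/4$. Except with probability $2Le^{-1/(288\alpha)}\le L^{-13}$, the removed matrices sum to at most $\frac12\mathrm{Id}$. ∎

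Small leverage also lets a random sample represent the whole subspace in $\ell_1$.

**Lemma 4.** *Suppose the leverages on $I$ are at most $\alpha$. Let $S\subset I$ be a uniformly random subset of a given size $k\le r$, and let $\varphi(t)=t$ or $\varphi(t)=|t|$. With probability at least $1-2L^{-14}$,*

$$\Big|\sum_{i\in S}\varphi(u_i)-\frac kn\sum_{i\in I}\varphi(u_i)\Big|\le\theta\,\frac rn\|u\|_1\qquad\text{for all }u\in U.$$

*Proof.* Let $Z$ be the supremum of the left side over $u\in U$ with $\|u\|_1\le1$. Put $\eta=\theta/(32\alpha)$.

The expectation of a convex function of a sum can only increase when we sample with replacement [Hoeffding (1963), Theorem 4; see Gross and Nesme (2010) for vector values]. Symmetrization and the contraction principle [Ledoux and Talagrand (1991), Theorem 4.12] then each cost a factor 2:

$$\mathbb Ee^{\eta Z}\le\mathbb E\exp\Big(4\eta\sup_{u\in U,\ \|u\|_1\le1}\Big|\sum_{l=1}^k\varepsilon_lu_{i_l}\Big|\Big).$$

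Here the $i_l$ are independent and uniform on $I$, and the $\varepsilon_l$ are independent random signs.

Let $\Pi$ be the projector onto $U$. Since $u=\Pi u$, the supremum is at most $\max_a|\sum_l\varepsilon_l\Pi_{ai_l}|$. We have $|\Pi_{ai}|\le\alpha$ and $\sum_i\Pi_{ai}^2\le\alpha$. Using $\cosh t\le1+t^2$ for $|t|\le1$, we get

$$\mathbb Ee^{\eta Z}\le2n\exp(16\eta^2\alpha r/n).$$

Markov's inequality and (3) give $\mathbb P(Z>\theta r/n)\le2n\exp(-\theta^2r/(64\alpha n))\le2Le^{-15\Lambda}$. ∎

We now analyze one linear program. Call the divisor $g'$ *$D$-accurate* if, for some $a>0$, the ratios $x_j^\natural/(ag_j')$ with $j\in J$ satisfy two conditions:

- at least $\beta L/2$ of them lie in $[e^{-D},1]$;
- at most $\beta L/100$ of them exceed $1$.

The other ratios may be arbitrarily small. Accuracy of $g$ is defined in the same way using $w^\natural$.

**Lemma 5.** *Consider a round in which $g'$ is $D$-accurate, $D\le\Lambda$ and $\|\xi\|_\infty\le\theta D$. With conditional probability at least $1-L^{-12}$, there is a $q>0$ such that*

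$$\sum_{i\in I}z_i\Big|\frac{b_i^\intercal\hat h}{qw_i^\natural}-1\Big|\le\frac{\gamma D}{2\Lambda^2}L,\qquad\|\hat z-z\|_1\le\frac{\gamma D}{\Lambda^2}L.\tag{4}$$

*The same holds with the two signals exchanged.*

*Proof.* Call $j$ *good* if its ratio lies in $[e^{-D},1]$. By Hoeffding's inequality, except with probability $L^{-13}$, the batch contains at least $2pr$ good indices $j$ and at most $pr/4$ indices whose ratio exceeds 1. Condition on such a list of $j$'s. Their partners $i$ still form a uniformly random ordered sample from $I$.

Let $\phi(t)=\min(1,\max(t,0))$. By continuity, we can choose $q>0$ so that

$$\sum_{(i,j)\in\mathcal P}\phi(\sigma_j)=pr,\qquad\text{where }\sigma_j=\frac1W\log\frac{x_j^\natural}{qg_j'}.\tag{5}$$

Put $\sigma^*=W^{-1}\log(a/q)$. Good indices have $\sigma_j\in[\sigma^*-p/4,\sigma^*]$. So (5) implies

$$2p\,\phi(\sigma^*-p/4)\le p\le p/4+\phi(\sigma^*).$$

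Hence $3p/4\le\sigma^*\le1/2+p/4$, and every good index has $\sigma_j\in[p/2,1-p/2]$.

Apply Lemma 4 to the partners of the whole batch, of the good indices, and of each level set $\{j:\phi(\sigma_j)>t\}$. Fewer than $L$ applications are needed, so all of them hold except with probability $2L^{-13}$. Writing $\phi(\sigma_j)=\int_0^11_{\phi(\sigma_j)>t}\,dt$ and using (5), we obtain

$$\Big|\sum_{(i,j)\in\mathcal P}(\phi(\sigma_j)-p)u_i\Big|\le2\theta\,\frac rn\|u\|_1\qquad\text{for all }u\in U.\tag{6}$$

Now take $u_i=\omega_i(b_i^\intercal\hat h/q-w_i^\natural)/A$, so that $u\in U$. Put $\Delta_i=W^{-1}\log(1+u_i/z_i)$, read as $-\infty$ if $u_i\le-z_i$.

For $Y>0$, every subgradient of $t\mapsto L^{-1}\sum_k\rho(e^{-kW/L}Y-t)$ is within $1/L$ of $p-\phi(W^{-1}\log(Y/t))$. For $t\le0$ the logarithm is read as $+\infty$. Take $Y=y_i/g_j'$ and $t=b_i^\intercal\hat h$. The argument of $\phi$ is then $\sigma_j-\Delta_i$, up to a noise term of size at most $2\|\xi\|_\infty/W\le\theta/16$.

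Optimality in (2) therefore gives numbers $G_i$ with

$$\sum_{(i,j)\in\mathcal P}G_iu_i=0,\qquad|G_i-p+\phi(\sigma_j-\Delta_i)|\le\theta/2.$$

Lemma 4 gives $\sum_{\mathcal P}|u_i|\le2\frac rn\|u\|_1$. Combining these facts with (6), we get

$$\sum_{(i,j)\in\mathcal P}\big(\phi(\sigma_j)-\phi(\sigma_j-\Delta_i)\big)u_i\le3\theta\,\frac rn\|u\|_1.\tag{7}$$

Every term on the left is nonnegative, since $\Delta_i$ has the sign of $u_i$. Set

$$\eta=\frac{6\theta}{p}\le\frac p2,\qquad\tau=2\eta W=\frac{\gamma D}{5\Lambda^2}\le1.$$

If $|u_i|\ge\tau z_i$, then $|\Delta_i|\ge\eta$. If $j$ is also good, the term is at least $\eta|u_i|$. So every good pair contributes at least $\eta(|u_i|-\tau z_i)$.

Let $\nu\ge2p$ be the fraction of good pairs in the batch. Apply Lemma 4 to $u$ and $z$, and divide (7) by $\eta r/n$:

$$(\nu-\theta)\|u\|_1-\tau(\nu+\theta)L\le\tfrac p2\|u\|_1.$$

Since $\theta\le p/2\le\nu/4$, this gives $\|u\|_1\le\frac52\tau L$, which is the first bound in (4). The vector $\hat z$ is $|z+u|$ rescaled to have sum $L$. Hence $\|\hat z-z\|_1\le2\|u\|_1$, which is the second. ∎

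The main step shows that the weights flatten the signals and that the divisors stay accurate.

**Lemma 6.** *Suppose $\|\xi\|_\infty\le\epsilon$. With probability at least $1-L^{-11}$, the following hold for both signals.*

1. *Every trimming terminates, and (4) holds in every round.*
2. *At the end of each round $t\ge2\Lambda+1$, all but $22\gamma L$ of the large entries $i$ remain in $I$ and satisfy $z_i\ge1/8$.*

*For rational matrices, the total number of halvings is polynomial in $L$ and their bit length.*

*Proof.* We argue for $B$; the argument for $C$ is the same.

*Trimming.* Let $\omega^*$ be the result of trimming $\mathbf 1$ on $[L]$ at level $\alpha/8$. It exists by Lemma 1(3) and (3). Apply Lemma 3 to the removal of the first $\lfloor\gamma L\rfloor$ rows in the list. Except with probability $L^{-13}$, $\omega^*$ has leverages at most $\alpha/4$ on every set $I$ that the algorithm can reach.

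Step 5 divides each weight by at most $2L$. By Lemma 1(2), every trimming therefore terminates, and $(2L)^{-20\Lambda}\omega^*\le\omega\le\mathbf 1$ throughout. Together with Lemma 1(3), this bounds the number of halvings. By Lemma 1(1) and (3), at most $20\Lambda\cdot4K/\alpha\le\gamma L$ rows are ever trimmed.

*Flattening.* Suppose (4) holds in rounds $1,\dots,t$. Use a subscript $k$ for round $k$, and let $e_k=|\hat z_k-z_k|$, so that $\|e_k\|_1\le\gamma L/\Lambda$. Trimming and removing rows can only decrease $A$. Since $v/(1+v)\le(1+v)/4$ for $v\ge0$,

$$\frac{A_{k+1}}{A_k}\le\frac1L\sum_{i\in I_k}\frac{z_{k,i}}{1+\hat z_{k,i}}\le\frac12+\frac\gamma\Lambda\le0.6.$$

For a row that has been neither trimmed nor removed, it follows that

$$\frac1{z_{k+1,i}}=\frac{A_{k+1}}{A_k}\cdot\frac{1+\hat z_{k,i}}{z_{k,i}}\le0.6\Big(1+\frac{1+e_{k,i}}{z_{k,i}}\Big).\tag{8}$$

By Markov's inequality, at most $20\gamma L$ rows have $\sum_{k\le t}e_{k,i}>1$. Discard these, together with the rows that have been trimmed or removed. At most $22\gamma L$ rows are discarded.

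A remaining large entry has $z_{1,i}\ge1/\kappa$ and $\prod_k(1+e_{k,i})\le e$. For $t\ge2\Lambda+1$, iterating (8) gives

$$1/z_{t,i}\le e\,(1.5+0.6^{\,t-1}\kappa)\le2.5e<8.$$

*Divisors.* The initial divisor $\mathbf 1$ is $\Lambda$-accurate for as long as it is used, with $a=\|w^\natural\|_\infty$. Suppose step 4 updates $g$ in round $t$. Then

$$\frac{w_i^\natural}{Ag_i}=\frac{z_i}{\max(\hat z_i,1/8)}.$$

This is at most $1+8e_{t,i}$. When $z_i\ge1/8$, it is also at least $(1+8e_{t,i})^{-1}$.

By (4), all but $\beta L/100$ rows have $e_{t,i}\le D/100$, and hence $1+8e_{t,i}\le e^{D/4}$. At least $(\beta-22\gamma-\beta/100)L\ge\beta L/2$ of these rows remain in $I$ and have $z_i\ge1/8$. So the new divisor is $D/2$-accurate, with $a=Ae^{D/4}$.

The algorithm maintains $\epsilon\le\theta D$. By induction, Lemma 5 applies in each round up to the first failure of (4). The total failure probability is at most $40\Lambda L^{-12}+2L^{-13}\le L^{-11}$. ∎

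It remains to analyze (WBH). From here on, $I$ and $J$ are the final sets and $n$ is their size. The objects $U,U',z,z',\hat z,\hat z'$ are those of the last round, restricted to these sets. Given the history, $\pi$ restricts to a uniformly random bijection from $I$ to $J$. For $(u,v)\in U\times U'$, define

$$f(u,v)=\big(z'_{\pi(i)}u_i+z_iv_{\pi(i)}\big)_{i\in I}.$$

This linearization of the product vanishes in the scaling direction $(z,-z')$. The next lemma shows that it controls every other direction.

**Lemma 7.** *Except with probability $L^{-12}$, the following hold whenever the conclusions of Lemma 6 do. First, $S:=\sum_{i\in I}z_iz'_{\pi(i)}\ge1/64$. Second, for every $(u,v)\in U\times U'$ there is a $\zeta\in\mathbb R$ with*

$$\|u-\zeta z\|_1+\|v+\zeta z'\|_1\le L^2\|f(u,v)\|_1.\tag{9}$$

*Proof.* Each of $z$ and $z'$ has at least $(\beta-22\gamma)L$ entries of size at least $1/8$. The probability that $\pi$ matches no two such entries is at most $(1-\beta/2)^{\beta L/2}$. This gives the bound on $S$.

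By Lemma 3, except with probability $2L^{-13}$, removing the last batch leaves spanning sets with leverages at most $2\alpha$ on both sides.

For the analysis only, trim $\omega\min(1,1/z)$ at level $8\alpha$, and write the result as $\omega\chi$. Since $z\le L$, Lemma 1(2) with $\omega^*=\omega/L$ gives $1/L\le\chi\le1$. At most $\gamma L$ rows are trimmed. Hence $\tilde z=\chi z$ satisfies

$$0<\tilde z\le1,\qquad\|\tilde z\|_2^2\ge\beta L/128.$$

Define $\chi'$ and $\tilde z'$ likewise.

On the space $\{(\tilde u,\tilde v)\in\chi U\times\chi'U':\tilde u\perp\tilde z\}$, consider the quadratic forms

$$X_{ij}(\tilde u,\tilde v)=(\tilde z_j'\tilde u_i+\tilde z_i\tilde v_j)^2.$$

They have norm at most $16\alpha$. Orthogonality removes the cross term in their sum:

$$\frac1n\sum_{i,j}X_{ij}(\tilde u,\tilde v)=\frac{\|\tilde z'\|_2^2\|\tilde u\|_2^2+\|\tilde z\|_2^2\|\tilde v\|_2^2}{n}.$$

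This form lies between $\frac{\beta}{128}\mathrm{Id}$ and $\mathrm{Id}$. Lemma 2 with $t=\beta/256$ gives $\sum_iX_{i\pi(i)}\succeq\frac\beta{256}\mathrm{Id}$, except with probability $L^{-13}$.

Given $(u,v)$, choose $\zeta$ so that $\tilde u=\chi(u-\zeta z)$ is orthogonal to $\tilde z$, and put $\tilde v=\chi'(v+\zeta z')$. Since $\chi,\chi'\le1$,

$$\tfrac{\beta}{256}\|(\tilde u,\tilde v)\|_2^2\le\sum_iX_{i\pi(i)}(\tilde u,\tilde v)\le\|f(u,v)\|_1^2.$$

The left side of (9) is at most $L\sqrt{2L}\,\|(\tilde u,\tilde v)\|_2$. So (9) holds for large $L$. ∎

**Proof of Theorem 1.** Work on the events of Lemmas 6 and 7. The last round has $\theta D<2L^{-10}$, so (4) gives

$$\|\hat z-z\|_\infty,\ \|\hat z'-z'\|_\infty\le480p^{-2}L^{-9}\le L^{-8}.$$

Put $S_1=\sum_{i\in I}z_i\hat z'_{\pi(i)}$ and $S_2=\sum_{i\in I}\hat z_iz'_{\pi(i)}$. Both are within $L^{-7}$ of $S\ge1/64$. Since $\hat z,\hat z'\le L$, it follows that

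$$\|S\hat z'/S_1-z'\|_\infty\le L^{-3},\qquad\|S\hat z/S_2-z\|_\infty\le L^{-3}.\tag{10}$$

Choose $c>0$ with $cAS_1=A'S_2/c$, and call this common value $E$. The feasible point $(ch^\natural,m^\natural/c)$ has objective value $2E$.

Let $(h,m)$ be any feasible point. Then $Bh$ and $Cm$ are positive. Define $(u,v)\in U\times U'$ by

$$\omega_ib_i^\intercal h=cA(z_i+u_i),\qquad\omega'_jc_j^\intercal m=\frac{A'}c(z'_j+v_j).$$

For $j=\pi(i)$, feasibility says that $(1+u_i/z_i)(1+v_j/z'_j)\ge1$, with both factors positive. The inequality of arithmetic and geometric means gives $u_i/z_i+v_j/z'_j\ge0$. In other words, $f(u,v)\ge0$.

The objective value at $(h,m)$ is $2E+E\,\Phi(u,v)$, where

$$\Phi(u,v)=\frac1{S_1}\sum_{i\in I}\hat z'_{\pi(i)}u_i+\frac1{S_2}\sum_{i\in I}\hat z_iv_{\pi(i)}.$$

Both $\Phi$ and $f$ vanish on $(z,-z')$, so we may evaluate them at $(u-\zeta z,v+\zeta z')$. By (9), (10) and $f\ge0$,

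$$S\,\Phi(u,v)\ge\|f(u,v)\|_1-L^{-3}L^2\|f(u,v)\|_1\ge\tfrac12\|f(u,v)\|_1.$$

Thus $(ch^\natural,m^\natural/c)$ is a minimizer.

Any minimizer has $f(u,v)=0$, so $(u,v)=\zeta(z,-z')$ by (9). Feasibility then requires $1-\zeta^2\ge1$, so $\zeta=0$. The rows in $I$ and $J$ span, and therefore $(h,m)=(ch^\natural,m^\natural/c)$.

Each of the at most $20\Lambda$ rounds solves two linear programs, and Lemma 6 bounds the cost of trimming. ∎

### 2.2 Proof of Theorem 2

Take $C_1=1920/(\gamma p^2)$. The hypothesis gives $\epsilon\le\theta\Lambda$, so Lemma 6 applies. The last round has $\theta D<2\epsilon$, and (4) gives

$$\sum_iz_i\Big|\frac{b_i^\intercal\hat h}{qw_i^\natural}-1\Big|\le\frac{240\,\epsilon L}{p^2}.$$

By Markov's inequality, at most $\gamma L$ rows with $z_i\ge1/8$ have relative error above $C_1\epsilon$. By Lemma 6, the claimed bound therefore fails for at most $23\gamma L<\beta L/100$ of the large entries. There are at least $\beta L$ large entries. The argument for $x^\natural$ is the same. ∎

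## 3 An Instance That Requires Weights

Theorem 1 cannot be obtained from a sharper analysis of the unweighted programs. Let $K=N\ge3$ and $L=dK$. Let $B=C$ have each standard basis vector as a row exactly $d$ times, and take

$$h^\natural=m^\natural=(K,1,\dots,1).$$

The signals are $(1,K)$-spread, so Theorem 1 applies once $L\gtrsim K\log^7K$.

**Proposition 1.** *With probability at least $1-L/(KN)$, no rescaling of $(h^\natural,m^\natural)$ solves BranchHull. On the same event, $h^\natural m^{\natural\intercal}$ does not minimize the nuclear norm among matrices consistent with the measurements.*

*Proof.* The expected number of measurements that observe $h_1^\natural m_1^\natural$ is $d^2/L=L/(KN)$. Suppose there is none.

Then $h=m=(K/2,2,\dots,2)$ is feasible for BranchHull. Its objective value is $2(K^2/4+4(K-1))$. This is less than $2(K^2+K-1)$, the smallest value among rescalings of the true pair.

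Replacing the $(1,1)$ entry of $h^\natural m^{\natural\intercal}$ by zero preserves all measurements. The resulting matrix has nuclear norm $\sqrt{(K-1)^2+4K^2(K-1)}$, which is less than $K^2+K-1=\|h^\natural m^{\natural\intercal}\|_*$. ∎

## References

- A. Aghasi, A. Ahmed, P. Hand, B. Joshi. BranchHull: Convex bilinear inversion from the entrywise product of signals with known signs. arXiv:1702.04342, 2017.
- A. Aghasi, A. Ahmed, P. Hand, B. Joshi. Bilinear compressed sensing under known signs via convex programming. arXiv:1906.11636, 2019.
- A. Ahmed, B. Recht, J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inform. Theory*, 2014.
- S. Bahmani, J. Romberg. Phase retrieval meets statistical learning theory: A flexible convex relaxation. *AISTATS*, 2017.
- *Blind deconvolution via invex optimization.* arXiv:2612.49735.
- Y. Chen, J. Fan, B. Wang, Y. Yan. Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs. arXiv:2008.01724, 2020.
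- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- A. Cosse, L. Demanet. Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. *Found. Comput. Math.*, 2021.
- I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. *NeurIPS*, 2021.
- T. Goldstein, C. Studer. PhaseMax: Convex phase retrieval via basis pursuit. *IEEE Trans. Inform. Theory*, 2018.
- D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- H. Hameed, A. Ahmed. Blind deconvolution demixing using modulated inputs. arXiv:2602.13481, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
- R. Koenker, G. Bassett. Regression quantiles. *Econometrica*, 1978.
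- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- X. Li, S. Ling, T. Strohmer, K. Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. *Appl. Comput. Harmon. Anal.*, 2019.
- L. Mackey, M. Jordan, R. Chen, B. Farrell, J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 2014.
- M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 1990.
- M. Xu, R. Jin, Z.-H. Zhou. Speedup matrix completion with side information: Application to multi-label learning. *NeurIPS*, 2013.
- X. Zhang, S. Du, Q. Gu. Fast and sample efficient inductive matrix completion via multi-phase Procrustes flow. *ICML*, 2018.
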